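\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\corr}{\operatorname{corr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\eps}{\varepsilon}
\newcommand{\GG}{\mathbb G}
\newcommand{\ab}{\boldsymbol a,\boldsymbol b}

\title{Independence Testing for Mixed Data with Data-Driven Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bucalo Jeli\'c, Cupari\'c and Milo\v sevi\'c found the null limits of two classes of independence statistics for positive continuous and count variables, with the weight fixed in advance. In the bivariate case we strengthen their theorem to a Gaussian approximation, with a rate, that holds for all weights at once. We deduce that the studentized statistics, maximized over weights or tuning parameters, can be calibrated by a Gaussian field with estimated covariance. This holds for every law of the continuous variable, and even for stationary ergodic observations of it, provided the counts are i.i.d.\ with a finite moment of order greater than two. For i.i.d.\ data with power behaviour at zero, and under mild further conditions, we obtain explicit Gumbel limits. In any fixed dimension, under a nondegeneracy assumption, we give a necessary and sufficient moment condition for the two statistics to converge jointly and uniformly over all tuning parameters. For total independence with finite variances and several exponential-like components, the maximized linear statistic has a Fr\'echet limit and Gaussian calibration fails.
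\end{abstract}

\section{Introduction}

Many data sets pair a count with a positive measurement, and a first question is whether the two are independent. Bucalo Jeli\'c, Cupari\'c and Milo\v sevi\'c \cite{BCM} built two classes of tests on the mixed transform of Baringhaus and Gaigall \cite{BG} and found their null limits for a fixed weight. In their simulations the power depends strongly on the weight, so one would like to choose it from the data. Their theorems do not cover such a choice.

For related statistics, one can aggregate finitely many kernels \cite{ALMM}, or work with families of kernels on which the limit is tight \cite{CCR,DDT}. Fixed-kernel limits under weak serial dependence are given in \cite{DFG}. Correlations maximized over a nonlinear parameter go back to Hotelling \cite{Hot} for Gaussian errors; see \cite{CB} for maximization over monotone functions. Divergent standardized suprema are known for partial sums \cite{DE}, for empirical distribution functions in one \cite{Eic,Jae} and several \cite{Ein} dimensions, and for mixture likelihood ratios \cite{LPS,AGM}. Here we remove the requirement of a fixed weight from the limit theorems of \cite{BCM}, without trimming the range of the tuning parameters. We start with two variables.

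Let $X>0$ have a continuous distribution function $F$, and let $Y\in\mathbb N_0$ be nonconstant. Put $\psi(s,t)=E(e^{-sX}t^Y)$, $L(s)=\psi(s,1)$ and $G(t)=\psi(0,t)$, so that independence means $\psi=LG$. With $\psi_n,L_n,G_n$ the empirical versions and $\xi_n=\psi_n-L_nG_n$, the statistics of \cite{BCM} are
\[
T_n(w)=\int_0^\infty\!\!\int_0^1\xi_n^2\,w\,dt\,ds,\qquad I_n(w)=\int_0^\infty\!\!\int_0^1\xi_n\,w\,dt\,ds ,
\]
where $w\ge0$ has a finite positive integral. Theorem 2.2 of \cite{BCM} states that, for i.i.d.\ data under independence, $\sqrt n\xi_n$ converges in $L^2(w)$ to a centred Gaussian process with covariance
\[
K((s_1,t_1),(s_2,t_2))=\big(L(s_1+s_2)-L(s_1)L(s_2)\big)\big(G(t_1t_2)-G(t_1)G(t_2)\big).
\]
Let $K_n$ be the plug-in estimator of $K$ and $\corr_n$ the sample correlation. We studentize as follows:
\[
st.T_n(w)=\frac{nT_n(w)}{\iint K_n((s,t),(s,t))\,w\,dt\,ds},\qquad
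st.I_n(a,b)=\sqrt n\,\corr_n\Big(\frac1{X+a},\frac1{Y+b+1}\Big),
\]
with $0/0=0$. Up to the factor $n/(n-1)$, the second is the studentized $I_n(e^{-as}t^b)$ of \cite{BCM}. We study
\[
M_n^T=\sup_w\,st.T_n(w)^{1/2},\qquad M_n^I=\sup_{a,b>0}|st.I_n(a,b)|,
\]
where the first supremum is over all weights. Since $st.T_n(w)$ is a weighted average of the continuous function $n\corr_n^2(e^{-sX},t^Y)$, both have the form
\[
M_n=\sup_{s>0,\ \tau\in J}\sqrt n\,\big|\corr_n\big(k(sX),k(\tau Y)\big)\big| .
\]
In \emph{case T}, $k(x)=e^{-x}$ and $J=(0,\infty)$. In \emph{case I}, $k(x)=1/(1+x)$ and $J=(0,1)$.

Section \ref{s2} gives the approximation for all weights, which contains the bivariate theorem of \cite{BCM}, and then the null distribution of $M_n$. Section \ref{s3} treats independence of two vectors and total independence in fixed dimension. Section \ref{s4} concerns power.

\section{Asymptotic properties of $M_n^T$ and $M_n^I$}\label{s2}

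In this section $H_0$ means that the $Y_i$ are i.i.d.\ and independent of the sequence $\mathcal X=(X_i)$. Positive constants $C,c$ may depend on the marginal laws but not on $n$. We write $P_n$ for the empirical measure. For $f$ nonconstant on the sample, put
\[
u_i(f)=\frac{f(X_i)-P_nf}{\{\sum_j(f(X_j)-P_nf)^2\}^{1/2}},\qquad \delta_n(f)=\max_{i\le n}|u_i(f)|\in[n^{-1/2},1].
\]
Let $\nabla g(y)=g(y+1)-g(y)$. For a Brownian bridge $\beta_i$ and $g$ of bounded variation, put $B_i(g)=-\sum_y\nabla g(y)\beta_i(F_Y(y))$. Then $EB_i(g)B_i(g')=\Cov(g(Y),g'(Y))$.

\begin{theorem}\label{strong}
Let $H_0$ hold, with $X_1,\dots,X_n$ having any joint law. The sample can be constructed together with i.i.d.\ Brownian bridges $\beta_i$ and a finite random variable $\Lambda$ such that the following holds. The bridges are independent of $\mathcal X$, and so is $\Lambda$, whose law depends neither on $n$ nor on the law of $\mathcal X$. Simultaneously for all monotone $f$ and all $g$ of bounded variation, with $\delta=\delta_n(f)$,
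\begin{itemize}
\item $\displaystyle\Big|\sum_iu_i(f)\big(g(Y_i)-B_i(g)\big)\Big|\le\Lambda\,\delta\log^2(e/\delta)\sum_y|\nabla g(y)|$;
\item if $EY^p<\infty$ for a given $p>2$, the left side is also at most $\displaystyle\Lambda\,\delta^{1-2/p}\log^2(e/\delta)\sup_y|\nabla g(y)|$.
\end{itemize}
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{strong}]
We couple from both ends of the ordered sample, as in the weighted approximations of \cite{CCHM,CH}. By the Koml\'os--Major--Tusn\'ady theorem for the Kiefer process \cite{KMT,CLB}, there are i.i.d.\ copies $Y_i'$ of $Y$ and i.i.d.\ bridges $\beta_i'$ such that
\[
\Delta_j(y)=\sum_{i\le j}\big(1\{Y_i'\le y\}-F_Y(y)-\beta_i'(F_Y(y))\big)
\]
satisfies $\sup_y|\Delta_j(y)|\le\Lambda'\log^2(ej)$ for all $j$, with $\Lambda'<\infty$ a.s. If $EY^p<\infty$, then after enlarging $\Lambda'$ we also have
\[
\sum_y|\Delta_j(y)|\le\Lambda'j^{1/p}\log^2(ej).
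\]
Only the terms with $y\ge j^{1/p}$ need an argument. Almost surely $\max_{i\le j}Y_i'\le j^{1/p}$ for large $j$, and then their empirical part is $j\sum_{y\ge j^{1/p}}P(Y>y)\le Cj^{1/p}$. Their Gaussian part has sub-Gaussian norm at most $C\sqrt j\sum_{y\ge j^{1/p}}y^{-p/2}\le Cj^{1/p}$. By the Borel--Cantelli lemma it is $O(j^{1/p}\sqrt{\log j})$ a.s.

Thus $D_j=\sum_{i\le j}(g(Y_i')-Eg(Y)-B_i'(g))=-\sum_y\nabla g(y)\Delta_j(y)$ satisfies $|D_j|\le\Lambda'N(g)\omega(j)$. Here $N(g)$ is the relevant norm of $\nabla g$, and $\omega(j)$ is $\log^2(ej)$ or $j^{1/p}\log^2(ej)$.

Take two independent copies of this construction, independent of $\mathcal X$. Attach the pairs $(Y_j',\beta_j')$ of the first copy to the $\lceil n/2\rceil$ smallest $X_i$, in increasing order. Attach those of the second to the remaining $X_i$, in decreasing order. This gives the required laws.

In either half, the successive coefficients $v_1,\dots,v_m$ taken from $u(f)$ are monotone. Since $u(f)$ is a monotone unit vector, $|v_j|\le\min(\delta,j^{-1/2})$. Summation by parts over dyadic blocks gives
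\[
\Big|\sum_{j\le m}v_j(D_j-D_{j-1})\Big|\le3\Lambda'N(g)\sum_{l\ge0}\min(\delta,2^{-l/2})\,\omega(2^{l+1})\le C\Lambda'N(g)\,\delta\,\omega(\delta^{-2}).
\]
Add the two halves and use $\sum_iu_i(f)=0$.
\end{proof}

\begin{remark}
With $f(x)=e^{-sx}$ and $g(y)=t^y$ we get, without any moment assumption,
\[
\sup_{s,t}\Big|\sqrt n\xi_n(s,t)-n^{-1/2}\sum_i(e^{-sX_i}-L_n(s))B_i(t^{\,\cdot})\Big|\le\Lambda n^{-1/2}\log^2(en).
\]
If $\mathcal X$ is stationary and ergodic, the conditional covariance of the Gaussian term converges boundedly to $K$, almost surely. The covariance operators on $L^2(w)$ and their traces therefore converge. So Theorem 2.2 and Corollary 2.3 of \cite{BCM} follow, now for every such $\mathcal X$.

The first bound of Theorem \ref{strong} is optimal up to the logarithm. Indeed, let $n$ be even, let $f$ indicate the lower half of the sample, and let $g$ be an indicator with $\Var g(Y)>0$. Then $\sum u_i(f)g(Y_i)$ lies in $\delta\mathbb Z$, while the Gaussian term has a fixed normal law.
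\end{remark}

The approximation is poor where $\delta_n(f)$ is large. The next lemma shows that this part of the parameter range is small, whatever the data are.

\begin{lemma}\label{chain}
Let $Q$ be a nondegenerate law on $[0,\infty)$ whose support has endpoints $x_-<x_+$. Let $h_s$ be $k(s\,\cdot)$ standardized to mean $0$ and variance $1$ under $Q$. For $s<s'$,
\[
Q(h_sh_{s'})\ge\frac{h_s(x_-)}{h_{s'}(x_-)}\qquad\text{and, if }x_+<\infty,\qquad Q(h_sh_{s'})\ge\frac{h_{s'}(x_+)}{h_s(x_+)} .
\]
Hence $h_s(x_-)$ is nondecreasing and $|h_s(x_+)|$ is nonincreasing in $s$, and at each finite endpoint
\[
\|h_s-h_{s'}\|_{L^2(Q)}^2\le2\,\big|\log|h_s(x_\pm)|-\log|h_{s'}(x_\pm)|\big| .
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{chain}]
The functions $A=1-h_s/h_s(x_-)$ and $\tilde A=1-h_{s'}/h_{s'}(x_-)$ increase, vanish at $x_-$ and have mean $1$. The ratio $\tilde A'/A'$ is proportional to $k'(s'x)/k'(sx)$, which is strictly decreasing in both cases. So on $[x_-,\infty)$ the difference $A-\tilde A$ is nonpositive up to some point and nonnegative after it. Having mean zero, it has nonnegative covariance with the increasing function $\tilde A$. The inequality $\Cov(A,\tilde A)\ge\Var\tilde A$ is the first claim. For the second, reverse the direction of $x$ and exchange $s$ and $s'$. The rest follows from $Q(h_sh_{s'})\le1$ and $1-x\le-\log x$.
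\end{proof}

Write $u(s)$ and $\delta_n(s)$ when $f=k(s\,\cdot)$. For the empirical law we have $|h_s(x_\pm)|\le\sqrt n$ and $1=Qh_s^2\le h_s(x_-)|h_s(x_+)|$, so $h_s(x_-)\in[n^{-1/2},n^{1/2}]$. For $n\ge3$ and $\eps,\delta\le1$, the lemma gives the Euclidean covering numbers
\begin{equation}\label{cover}
N\big(\eps,\{u(s):s>0\}\big)\le\frac{C\log n}{\eps^2},\qquad N\big(\eps,\{u(s):\delta_n(s)\ge\delta\}\big)\le\frac{C\log(3/\delta)}{\eps^2},
\end{equation}
with an absolute constant $C$.

Let $g_\tau$ be $k(\tau\,\cdot)$ standardized under the law of $Y$, and let $y_0<y_1$ be the two smallest atoms of $Y$. Redefine $g_\tau(y)=g_\tau(y_0)$ for $y<y_0$. We have $|g_\tau(y_j)|\le P(Y=y_j)^{-1/2}$, and $|\nabla g_\tau|\le g_\tau(y_0)-g_\tau(y_1)$ by convexity. If $EY^2<\infty$, then $g_\tau(y_0)\to(EY-y_0)/\sd(Y)>0$ as $\tau\to0$. Hence
\begin{equation}\label{coverY}
N\big(\eps,\{g_\tau\},L^2\big)\le C/\eps^2,\qquad \sup_{\tau,y}|\nabla g_\tau(y)|\le C .
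\end{equation}

Below, Gaussian fields are centred and separable with unit variances, and $\|W\|=\sup|W|$. We use the inequalities of Dudley, Sudakov, Slepian and Borell \cite{VW}, and two further results.
\begin{itemize}
\item[(G1)] $\sup_xP(|\,\|W\|-x|\le\eps)\le4\eps(1+E\|W\|)$ \cite[Corollary 2.1]{CCKa}.
\item[(G2)] If two Gaussian vectors in $\mathbb R^N$ with unit variances have covariances within $\eta$, the Kolmogorov distance between their maxima is at most $C\eta^{1/3}(1\vee\log(N/\eta))^{2/3}$ \cite[Lemma 3.1]{CCK}.
\end{itemize}

\begin{lemma}\label{compare}
Let $W,W'$ be Gaussian fields on one index set, with covering numbers at most $(C\log n/\eps)^C$ and covariances within $1/\log n$. Then the Kolmogorov distance between $\|W\|$ and $\|W'\|$ tends to zero, uniformly over such pairs.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{compare}]
Let $\eps=(\log n)^{-1/2}$. An $\eps$-net for $W$ is a $2\eps$-net for $W'$. By Dudley's inequality both suprema have mean $O(\sqrt{\log\log n})$, and restriction to the net changes them by $O(\eps\sqrt{\log\log n})$ in mean. Apply (G1) to these changes and (G2) to $\pm W,\pm W'$ on the net.
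\end{proof}

Given the data, let $\widehat W_n$ be the Gaussian field on $(0,\infty)\times J$ with covariance
\[
\corr_n\big(k(sX),k(s'X)\big)\,\corr_n\big(k(\tau Y),k(\tau'Y)\big),
\]
and let $\widehat H_n$ be the conditional distribution function of $\|\widehat W_n\|$. Our main result needs no moment or tail assumption on $X$.

\begin{theorem}\label{main}
Let $H_0$ hold, let $\mathcal X$ be stationary and ergodic, and let $EY^p<\infty$ for some $p>2$. Then, for both $M_n^T$ and $M_n^I$,
\begin{itemize}
\item $\sup_x|P(M_n\le x\mid\mathcal X)-\widehat H_n(x)|\to0$ in probability;
\item the $p$-value $1-\widehat H_n(M_n)$ converges in distribution to the uniform law on $(0,1)$.
\end{itemize}
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{main}]
We condition on $\mathcal X$ throughout. Put
\[
V_n(s,\tau)=\sum_iu_i(s)g_\tau(Y_i),\qquad W_n(s,\tau)=\sum_iu_i(s)B_i(g_\tau),\qquad m_n=E\|W_n\|.
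\]
By \eqref{cover} and \eqref{coverY}, $m_n\le C\sqrt{\log\log n}$. Fix $0<\nu<1-2/p$. Theorem \ref{strong} gives
\begin{equation}\label{VW}
|V_n(s,\tau)-W_n(s,\tau)|\le C\Lambda\,\delta_n(s)^\nu .
\end{equation}

\emph{Step 1: for almost every $\mathcal X$, either $\sup_s\delta_n(s)\to0$ or $m_n\to\infty$.}
In case I with $E(X^2+X^{-2})<\infty$, the monotonicity in Lemma \ref{chain} bounds $\sup_s\delta_n(s)$ by the larger of $\delta_n(x\mapsto x)$ and $\delta_n(x\mapsto1/x)$. These tend to zero, because $\max_{i\le n}X_i^{\pm2}=o(n)$ and the sample variances have positive limits.

In every other situation there are nonnegative affine images $f_s$ of $k(s\,\cdot)$ with $f_s(X)/\|f_s(X)\|_2\to0$ a.s. In case T take $e^{-sx}$ with $s\to\infty$. In case I take $s/(1+sx)$ with $s\to\infty$ if $EX^{-2}=\infty$, and $x/(1+sx)$ with $s\to0$ if $EX^2=\infty$. The normalized functions tend to zero weakly in $L^2$, and so do their standardized versions. Hence for every $N$ there are $N$ of them with pairwise correlations below $1/2$ in absolute value. The ergodic theorem and Sudakov's inequality give $\liminf m_n\ge c\sqrt{\log N}$, so $m_n\to\infty$.

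\emph{Step 2: $(1+m_n)\big|\|V_n\|-\|W_n\|\big|\to0$ in probability.}
Passing to subsequences, we may assume that $m_n$ is bounded or tends to infinity. If it is bounded, use Step 1 and \eqref{VW}. Otherwise let $A=\{s:\delta_n(s)\ge m_n^{-2/\nu}\}$. By \eqref{cover}, \eqref{coverY} and Dudley's inequality,
\[
\sup_{A\times J}|W_n|=O_P(\sqrt{\log\log m_n}).
\]
The same holds for $V_n$ by \eqref{VW}. On the other hand $\|W_n\|=m_n+O_P(1)$ by Borell's inequality, and hence $\|V_n\|=m_n+O_P(1)$. So with probability tending to one, both suprema are unchanged when $A\times J$ is removed. Off this set, \eqref{VW} is at most $C\Lambda m_n^{-2}$.

\emph{Step 3: estimated moments.}
Let $p_y=P(Y=y)$, with empirical version $\hat p_y$. Splitting at $y=n^{1/8}$ gives
\[
E\sum_y(1+y)^2|\hat p_y-p_y|\le C\big(n^{-1/8}+n^{(2-p)/8}\big).
\]
Since $|g_\tau(y)|\le C(1+y)$, the sample covariances of the $g_\tau$ are uniformly within $O_P(n^{-c})$ of their population values. Thus $M_n=\|V_n\|(1+O_P(n^{-c}))$, and Step 2 gives
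\[
(1+m_n)\big|M_n-\|W_n\|\big|\to0\quad\text{in probability.}
\]
Let $H_n$ be the distribution function of $\|W_n\|$. By (G1), it is continuous, its Kolmogorov distance from the law of $M_n$ tends to zero, and $H_n(M_n)-H_n(\|W_n\|)\to0$ in probability. Lemma \ref{compare}, with \eqref{cover} applied to both samples, gives $\sup|\widehat H_n-H_n|\to0$ in probability. As $H_n(\|W_n\|)$ is uniform, both claims follow.
\end{proof}

By \eqref{cover} and Dudley's inequality, every sample also satisfies
\begin{equation}\label{crit}
E\big(\|\widehat W_n\|\mid\text{data}\big)\le C\sqrt{\log\log n},\qquad n\ge3,
\end{equation}
with an absolute constant $C$.

\begin{remark}
No moment of $Y$ of order below $2$ suffices in Theorem \ref{main}. Take i.i.d.\ data with $X$ exponential and $P(Y>y)\sim y^{-\beta}$, $0<\beta<2$. The set
\[
A_n=\{(x,y):n^{-2/3}\le x\le n^{-1/3},\ n^{-3/4}\le y^{-\beta}\le(nx\sqrt{\log n})^{-1}\}
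\]
has $nP(A_n)\asymp\sqrt{\log n}$. Replace a uniformly chosen observation by a draw $(x,y)$ from $P(\cdot\mid A_n)$. The likelihood ratio is $P_n(A_n)/P(A_n)$, so the law of the sample changes by $o(1)$ in total variation.

Given $(x,y)$, the variables $k(X/x)$ and $1-k(Y/y)$ have second moments $O(x)$ and $O(y^{-\beta})$, so their sample variances are $O_P(x)$ and $O_P(y^{-\beta})$. By Chebyshev's inequality their sample covariance is $\{k(1)(1-k(1))+o_P(1)\}/n$. Hence $(\log n)^{1/4}=O_P(M_n)$, and by \eqref{crit} the $p$-value tends to zero.
\end{remark}

If $F$ behaves like a power at zero, the null distribution can be made explicit.

\begin{theorem}\label{gumbel}
Let $H_0$ hold with i.i.d.\ $X_i$. Suppose that $EX^2<\infty$ and $F(x)\sim\kappa x^\alpha$ as $x\downarrow0$, where $\kappa,\alpha>0$, and $\alpha<2$ in case I. Let $Y$ take at least three values, with $EY^p<\infty$ for some $p>2$. Then $\mathcal L_Y=\int_J\|\partial_\tau g_\tau(Y)\|_2\,d\tau\in(0,\infty)$ and
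\[
P\big(M_n^2-2\log\log n-\log\log\log n\le x\big)\to\exp\big(-\pi^{-3/2}c_\alpha\mathcal L_Y\,e^{-x/2}\big),
\]
where $c_\alpha=1/(2\sqrt\alpha)$ for $M_n^T$ and $c_\alpha=\sqrt{(2-\alpha)/(12\alpha)}$ for $M_n^I$.
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{gumbel}]
By the preceding proof it suffices to treat $\|W_n\|$. We may take $p\le4$.

\emph{Step 1: the curve $g_\tau$.}
The vector $\tau\sd(k(\tau Y))\,\partial_\tau g_\tau$ is the component of $\tau Yk'(\tau Y)$ orthogonal to $1$ and $k(\tau Y)$. It is nonzero, because $Y$ takes three values and $xk'(x)$, which equals $k\log k$ or $k^2-k$, is strictly convex in $k$. The curve is injective by Rolle's theorem, because $k'(\tau'y)/k'(\tau y)$ is strictly monotone.

Since $|xk'(x)+1-k(x)|\le\min(x^2,1)\le x^{p/2}$, its speed is $O(\tau^{p/2-2})$ as $\tau\to0$. In case T, shifting $y_0$ to $0$ shows that the speed is $O(e^{-\tau})$ as $\tau\to\infty$. So $0<\mathcal L_Y<\infty$.

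\emph{Step 2: the population curve of $X$.}
Let $\mu(dx)=\alpha x^{\alpha-1}dx$. For $\mu$-integrable $\phi$ decreasing to zero,
\[
s^\alpha E\phi(sX)=\int s^\alpha F(x/s)\,d(-\phi)(x)
\]
is at most $C\int\phi\,d\mu$ and tends to $\kappa\int\phi\,d\mu$. The upper bound also holds with any smaller positive exponent in place of $\alpha$. In case I choose one in $(\alpha/2,\min(1,\alpha))$ to bound the mean of $k(sX)$. In both cases, as $s\to\infty$,
\begin{equation}\label{mom}
Ek^2(sX)\sim\kappa s^{-\alpha}\int k^2d\mu,\qquad (Ek(sX))^2=O(s^{-\alpha-c}).
\end{equation}
Let $h_v$ now denote $k(e^v\,\cdot)$ standardized under $F$, for $v\ge0$. For $t>0$ it follows that $0\le Eh_vh_{v+t}\le C\rho(t)$ and $Eh_vh_{v+t}\to\rho(t)$ as $v\to\infty$, where
\[
\rho(t)=\frac{e^{\alpha t/2}\int k(x)k(e^tx)\,d\mu}{\int k^2d\mu}=
\begin{cases}\cosh(t/2)^{-\alpha}&\text{in case T},\\[2pt]
\dfrac{\sinh((1-\alpha)t/2)}{(1-\alpha)\sinh(t/2)}&\text{in case I}.\end{cases}
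\]
At $\alpha=1$ the last expression is read by continuity. We have $\rho(t)<1$ and $\rho(t)\le Ce^{-ct}$. Since $|(x\partial_x)^jk(x)|\le Ck(x/2)$,
\begin{equation}\label{der}
\|\partial_v^jh_v\|_2\le C,\qquad\|\partial_v^jh_v\|_\infty\le Ce^{\alpha v/2},\qquad j=0,1,2 .
\end{equation}
So the convergence to $\rho$ is locally uniform, and the speed $\|\partial_vh_v\|_2$ tends to $\sqrt{-\rho''(0)}=\alpha c_\alpha$. As in Step 1, the curve is injective and has positive speed. Put $s_n^\alpha=n/(\log n)^5$. The part $0\le v\le\log s_n$ has length $\mathcal L_n\sim c_\alpha\log n$.

\emph{Step 3: reduction to the population field.}
On a square of side at least $1$, the fundamental theorem of calculus gives
\begin{equation}\label{sob}
\sup\phi^2\le C\sum_{i,j\in\{0,1\}}\iint(\partial_1^i\partial_2^j\phi)^2 .
\end{equation}
Apply this on $[0,\log s_n]^2$ to $\phi=(P_n-P)h_vh_{v'}$ and to $\phi=P_nh_v$. By \eqref{der}, $E\sup\phi^2\le C(\log n)^2s_n^\alpha/n=C(\log n)^{-3}$. Lemma \ref{compare} therefore lets us replace $W_n$ on $[1,s_n]\times J$ by the field $W$ with covariance $Eh_vh_{v'}\,Eg_\tau g_{\tau'}$.

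The remaining $s$ do not matter. Since $s_n\min_iX_i\to0$ in probability, Lemma \ref{chain} gives $\delta_n(s)\ge c(\log n)^{-5/2}$ for all $s\ge s_n$, with probability tending to one. By \eqref{cover} these $s$ contribute $O_P(\sqrt{\log\log\log n})$. For $s\le1$, the quantity $\sqrt n\max_iu_i(s)$ lies between its values at $s=0+$ and $s=1$, which have finite positive limits. By Lemma \ref{chain} these $s$ contribute $O_P(1)$.

\emph{Step 4: extremes of $W$.}
We use the classical blocking method \cite{LLR,Pit}. Parametrize $W$ by arc length on $[0,\mathcal L_n]\times(0,\mathcal L_Y)$. Put
\[
z^2=2\log\log n+\log\log\log n+x,\qquad\varphi(z)=(2\pi)^{-3/2}ze^{-z^2/2}.
\]
Then $2\mathcal L_n\mathcal L_Y\varphi(z)\to\vartheta:=\pi^{-3/2}c_\alpha\mathcal L_Ye^{-x/2}$. For the stationary planar field with covariance $e^{-\lambda|t|^2/2}$, the supremum over a fixed square of side $\eps$ exceeds $z$ with probability $(1+o(1))\lambda\eps^2\varphi(z)$ \cite[Theorem 7.1]{Pit}.

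Fix a small $\eta>0$, and then a small $\eps$ with $\mathcal L_Y/\eps$ an integer. The covariance $r$ of $W$ at displacement $t$ is at least $1-|t|^2/2$. So $r\ge e^{-(1+\eta)|t|^2/2}$ within every $\eps$-square. By Slepian's inequality, $|W|$ exceeds $z$ there with probability at most $(2+2\eta+o(1))\eps^2\varphi(z)$. By the Gaussian correlation inequality \cite{Roy}, the probability of an intersection of symmetric convex events is at least the product of their probabilities. Hence
\[
\liminf P(\|W\|\le z)\ge e^{-(1+\eta)\vartheta}.
\]

For the converse, restrict the second coordinate to $[\eta,\mathcal L_Y-\eta]$. Pack this strip with $\eps$-squares separated by gaps $\eps^2$. Both curves have bounded curvature there, so $r\le e^{-(1-\eta)|t|^2/2}$ within each square. By Steps 1 and 2, between different squares $0\le r\le\min(r_0,Ce^{-c|t|})$, with $r_0<1$ independent of $n$.

Place a grid of mesh $z^{-4}$ in each square. By the inequalities of Dudley and Borell, the discretization error in a square exceeds $z^{-2}$ with probability at most $e^{-cz^4}$. The probability that one grid has values both above $z$ and below $-z$ is at most $z^Ce^{-z^2/\eps^2}$. Since $\varphi(z+z^{-2})\sim\varphi(z)$, Slepian's inequality shows that $|W|$ exceeds $z$ on each grid with probability at least $(2-2\eta-o(1))\eps^2\varphi(z)$.

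By the two-sided normal comparison lemma \cite[Lemma 11.1.2]{LLR}, making the grids independent changes the probability of no exceedance by at most $C\sum re^{-z^2/(1+r)}$. The sum is over pairs of points in different grids. Splitting it at distance $z^4$ bounds it by
\[
z^C\big(\mathcal L_ne^{-z^2/(1+r_0)}+\mathcal L_n^2e^{-cz^4}\big)\to0,
\]
since $\mathcal L_n\le Ce^{z^2/2}$. Letting $n\to\infty$, then $\eps\to0$ and then $\eta\to0$ gives $\limsup P(\|W\|\le z)\le e^{-\vartheta}$.
\end{proof}

\section{From two variables to many: tuning the multivariate statistics}\label{s3}

The observations are now i.i.d.\ copies of
\[
\boldsymbol Z=(X_1,\dots,X_{r_1},Y_1+\tfrac12,\dots,Y_{r_2}+\tfrac12),
\]
with $r=r_1+r_2$ fixed and each $X_j$ and $Y_j$ as in the introduction. Partition the coordinates into blocks $\mathcal B_1,\dots,\mathcal B_d$, $d\ge2$, and let $H_0$ be the independence of the blocks. Two blocks give the two-vector problem of \cite[Theorem 3.1]{BCM}, and singletons give total independence \cite[Theorem 3.3]{BCM}. The process $\xi_n$ is the joint empirical transform minus the product of the block transforms, and the weight is $\prod e^{-a_js_j}\prod t_j^{b_j}$.

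For $\theta\in\Theta=\{\theta\in\mathbb C^r:\operatorname{Re}\theta_j>0\}$, let $f_l(z)=\prod_{j\in\mathcal B_l}(z_j+\theta_j)^{-1}$, $m_l=Ef_l$ and $v_l=E|f_l-m_l|^2$. Put
\[
I_n(\theta)=P_n\prod_lf_l-\prod_lP_nf_l,\qquad\sigma^2(\theta)=\sum_{|S|\ge2}\prod_{l\in S}v_l\prod_{l\notin S}|m_l|^2,
\]
where $S\subset\{1,\dots,d\}$. Hats denote plug-in estimators. The linear statistic of \cite{BCM} and its limiting variance are obtained at $\theta=(\boldsymbol a,\boldsymbol b+\frac12)$. At this point we set $st.I_n(\ab)=\sqrt nI_n/\hat\sigma$, and $M_n^I=\sup_{\ab}|st.I_n|$.

As before, $st.T_n$ is $nT_n$ divided by the weighted integral of the plug-in limiting variance of $\sqrt n\xi_n$. Substitute $t_j=e^{-\tau_j}$ and apply Plancherel's theorem to $\xi_n$ and to its estimated influence function. This gives
\begin{equation}\label{planch}
st.T_n(\ab)=\frac{n\int_{\mathbb R^r}|I_n(\frac12(\ab)+\mathrm i\omega)|^2d\omega}{\int_{\mathbb R^r}\hat\sigma^2(\frac12(\ab)+\mathrm i\omega)\,d\omega}.
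\end{equation}
Let $\pi_{\ab}$ be the probability measure on $\frac12(\ab)+\mathrm i\mathbb R^r$ with density proportional to $\sigma^2$.

Finally, put $h_l=(f_l-m_l)/\sqrt{v_l}$, $h_S=\prod_{l\in S}h_l$, and
\[
c_S=\sigma^{-1}\prod_{l\in S}\sqrt{v_l}\prod_{l\notin S}m_l,\qquad\Phi_\theta=\sum_{|S|\ge2}c_Sh_S .
\]
Then $\sum_{|S|\ge2}|c_S|^2=1$ and $\prod_lf_l=\sigma\sum_Sc_Sh_S$. With $\GG_n=\sqrt n(P_n-P)$, under $H_0$ we have the identity
\begin{equation}\label{lin}
\frac{\sqrt nI_n(\theta)}{\sigma(\theta)}=\GG_n\Phi_\theta-\sqrt n\sum_{|S|\ge2}c_S\prod_{l\in S}P_nh_l .
\end{equation}
The real and imaginary parts of $\Phi_\theta$, $h_l$ and $|h_l|^2$ are rational functions of bounded degree with positive denominators. They therefore form VC-subgraph classes whose index depends only on $r$ \cite[Section 2.6]{VW}.

\subsection{Uniform convergence for two vectors and for total independence}

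We assume that no nonconstant polynomial of degree at most one in each variable is a.s.\ constant on a block. This is automatic for singletons. It also holds if the block has a density, or if its support contains the vertices of a nondegenerate box.

\begin{theorem}\label{donsker}
Let $H_0$ and this assumption hold. The pair $(st.I_n,st.T_n)$ converges weakly to a tight limit in $\ell^\infty((0,\infty)^r)^2$ if and only if
\begin{equation}\label{M}
E|\boldsymbol Z|^2<\infty\quad\text{and}\quad E\prod_{j\in\mathcal B_l}\max(1,Z_j^{-2})<\infty\quad\text{for every }l .
\end{equation}
More precisely, with $\GG$ the $P$-Brownian bridge,
\begin{itemize}
\item under \eqref{M} the limit is $\big(\GG\Phi_{(\boldsymbol a,\boldsymbol b+1/2)},\ \int|\GG\Phi_\theta|^2\,\pi_{\ab}(d\theta)\big)$;
\item otherwise $M_n^I\to\infty$ in probability.
\end{itemize}
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{donsker}]
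Assume \eqref{M} and fix a block. The numbers $\lambda_j=1/(1+\theta_j)$ lie in the disc $|\lambda_j-\frac12|\le\frac12$, and $f_l$ is a constant multiple of
\[
f^\lambda=\prod_j\phi_j,\qquad\phi_j=\frac1{1+\lambda_j(z_j-1)} .
\]
We have $|\phi_j|\le\max(1,1/z_j)$ and $\phi_j-1=\lambda_j(1-z_j)\phi_j$. Telescoping separately the factors with $z_j\ge1$ and those with $z_j<1$ gives
\[
|f^\lambda-1|\le C|\lambda|H_l,\qquad H_l(z)=\sum_{j\in\mathcal B_l}z_j+\prod_{j\in\mathcal B_l}\max(1,1/z_j).
\]
Moreover $\sd(f^\lambda)\ge c|\lambda|$. If not, take a sequence along which $\sd(f^\lambda)/|\lambda|\to0$ and both $\lambda$ and $\lambda/|\lambda|$ converge, and use dominated convergence. If the limit $\lambda$ is nonzero, the polynomial $1/f^\lambda$ is a.s.\ constant. If it is zero and $\lambda/|\lambda|\to e$, then $\sum e_jZ_j$ is a.s.\ constant. Both contradict the assumption.

Hence $|h_l|\le CH_l$ and $|\Phi_\theta|\le C\prod_lH_l$. These envelopes are square integrable. So $\{\Phi_\theta\}$ and $\{h_l\}$ are Donsker, and $\{|h_l|^2\}$ is Glivenko--Cantelli. By \eqref{lin}, $\sqrt nI_n/\sigma$ converges to $\GG\Phi$ in $\ell^\infty(\Theta)$.

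If $|\hat v_l/v_l-1|\le\eps$ and $|P_nh_l|\le\eps\le\frac12$, then $|\hat m_l|^2\le(1+\eps)|m_l|^2+2\eps v_l$. The family $\{S:|S|\ge2\}$ is closed under enlargement, so expanding the products gives $\hat\sigma^2\le(1+C\eps)\sigma^2$. The reverse bound is symmetric. Thus $\hat\sigma/\sigma\to1$ uniformly, and the first claim follows from \eqref{planch} by continuous mapping.

Now let \eqref{M} fail in the first block. Sending $\theta_j\to\infty$ removes the coordinate $j$ from $st.I_n$. So $M_n^I\ge\sqrt n|\corr_n(f,f_2)|$, where $f_2$ is fixed and $f=\prod_{j\in A}(z_j+\theta_j)^{-1}$ for any nonempty $A\subset\mathcal B_1$. If $EZ_j^2=\infty$, take $A=\{j\}$ and $\theta_j\to\infty$. Otherwise $E\prod_{j\in A}Z_j^{-2}=\infty$ for some set $A$ of continuous coordinates, and we let $\theta_j\to0$ on $A$.

As in Step 1 of the proof of Theorem \ref{main}, for every $N$ we find $N$ such functions $f$ with pairwise correlations below $1/2$. The corresponding statistics are jointly asymptotically normal with unit variances and these correlations. By the inequalities of Sudakov and Borell, the limiting maximum tends to infinity with $N$.
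\end{proof}

\subsection{Total independence with several exponential-like components}

An exponential component violates \eqref{M}. With two or more such components, the maximum is determined by a single observation. A related change between one and several dimensions occurs for the standardized empirical distribution function \cite{Ein}. Put
\[
\gamma_\alpha=\frac{\alpha^\alpha(2-\alpha)^{2-\alpha}}{4\,\Gamma(1+\alpha)\Gamma(2-\alpha)},\qquad D_j(z)=\sup_{\theta_j}\frac{(z+\theta_j)^{-2}}{E(Z_j+\theta_j)^{-2}},
\]
where $\theta_j>0$ for a continuous coordinate and $\theta_j>\frac12$ for a count. Note that $1\le D_j(z)\le C\max(1,z^{-2})$.

\begin{theorem}\label{frechet}
Let all coordinates be independent, with singleton blocks and $E|\boldsymbol Z|^2<\infty$. Let $2\le q\le r_1$. Suppose that $F_j(x)=P(X_j\le x)\sim\kappa_jx^{\alpha_j}$ as $x\downarrow0$, with $\kappa_j>0$ and $0<\alpha_j<2$, for $j\le q$, and that $EZ_j^{-2}<\infty$ for $j>q$. Then for $x>0$,
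\[
P\Big(\frac{(M_n^I)^2}{(\log n)^{q-1}}\le x\Big)\to e^{-\gamma/x},\qquad\gamma=\frac1{(q-1)!}\prod_{j\le q}\gamma_{\alpha_j}\prod_{j>q}ED_j(Z_j).
\]
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{frechet}]
Write $\ell=\log n$, $\ell_2=\log\log n$ and $t=\sqrt\ell$. For $j\le q$ define $x_j$ by $x_j^{\alpha_j}=1/(n\ell_2)$, and replace $Z_j$ by $\max(Z_j,x_j)$. With probability tending to one the sample is unchanged. Until the last paragraph, expectations refer to this truncated law.

\emph{Step 1: envelopes.}
Let $j\le q$ and $\bar a_j=a_j+x_j$. For $a_j\le1$, \eqref{mom} gives $v_j\asymp Ef_j^2\asymp\bar a_j^{\alpha_j-2}$ and $m_j^2\le C\bar a_j^cv_j$. For $a_j>1$ the estimates in the previous proof apply, with $\phi_j\le2$. Hence, for $z\ge x_j$,
\begin{equation}\label{env}
|h_j(z)|\le\begin{cases}C+Cz^{-\alpha_j/2}e^{-c|\log(z/\bar a_j)|},&a_j\le1,\\ C(1+z),&a_j>1.\end{cases}
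\end{equation}
Put $H_j(z)=z^{-\alpha_j/2}+z$ for $j\le q$, $H_j(z)=z^{-1}+z$ for $j>q$, and $H=\prod H_j$. Then $H_j\ge1$, $|h_j|\le CH_j$ and $|\Phi_\theta|\le CH$. For $j\le q$ we have $P(H_j^2>y)\le C/y$ and
\[
E\big(H_j^2;\,x\le Z_j\le xe^u\big)\le C(1+u),\qquad EH_j^2\le C\ell .
\]
The maximal inequality for VC classes gives $\sup|P_nh_j|=O_P(\sqrt{\ell/n})$. So the last term of \eqref{lin} is uniformly $o_P(1)$.

\emph{Step 2: large observations.}
Call an observation \emph{large} if $H^2>y_n=n\ell^{q-9/8}$. For $j\le q$, repeated conditioning gives $P(H^2/H_j^2>y)\le C(1+\log_+y)^{q-2}/y$. Conditioning on $Z_j$, we get
\[
nP(H^2>y_n,\ Z_j\in A)\le C\ell^{-7/8}E(H_j^2;Z_j\in A).
\]
So the expected number of large observations is $O(\ell^{1/8})$. Outside an event of probability $O(\ell^{-1/4})$, all of them satisfy $x_je^{2t}\le Z_j\le e^{-2t}$ for $j\le q$, and their values of $\log Z_1$ are more than $2t$ apart.

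Say that a large observation \emph{matches} $\theta$ if $a_j\le1$ and $|\log(Z_j/\bar a_j)|\le t$ for all $j\le q$. At most one matches any given $\theta$. By \eqref{env}, the others satisfy $|\Phi_\theta|\le Ce^{-ct}H$. Since $\sqrt nE(H;H^2>y_n)\le\ell^C$, their total contribution to $\sqrt nP_n\Phi_\theta$ is uniformly $o_P(1)$.

For the remaining observations we use \cite[Corollary 5.1]{CCKb}. For a VC class with second moments at most $1$ and an envelope $U\ge1$, it gives
\[
E\sup|\GG_nf|\le C\big(\sqrt{\log(3\|U\|_2)}+n^{-1/2}\|U\|_\infty\log(3\|U\|_2)\big).
\]
With $U=C\min(H,\sqrt{y_n})$ we get $\sup_\theta|\GG_n(\Phi_\theta1\{H^2\le y_n\})|=O_P(\ell_2\sqrt{y_n/n})$. By the Cauchy--Schwarz inequality, $\sqrt nE(|\Phi_\theta|;H^2>y_n)=O(\ell^{1/16})$. Therefore, uniformly in $\theta$,
\begin{equation}\label{one}
\frac{\sqrt nI_n}\sigma=n^{-1/2}\sum_{i\text{ matching }\theta}\Phi_\theta(\boldsymbol Z_i)+O_P\big(\ell_2\,\ell^{(q-1)/2-1/16}\big).
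\end{equation}

\emph{Step 3: studentization.}
For $j\le q$ let $(a_j^*)^{\alpha_j}=\ell_2/n$. On $[a_j^*,1]$ the functions $h_j$ and $a_j\partial_{a_j}h_j$ have $L^2$ norm $O(1)$ and supremum norm $O(a_j^{-\alpha_j/2})$. The one-dimensional form of \eqref{sob} gives
\[
E\sup_{a_j^*\le a_j\le1}(P_nh_j^2-1)^2\le\frac Cn\int_{a_j^*}^1a^{-\alpha_j-1}da\le\frac C{\ell_2}.
\]
For $a_j>1$, and for $j>q$, there is a fixed square integrable envelope. As in the previous proof, $\hat\sigma/\sigma\to1$ uniformly on the set where $a_j\ge a_j^*$ for all $j\le q$.

For $a_j<a_j^*$, monotonicity in $a_j$ gives $P_nf_j^2\ge c(a_j^*)^{\alpha_j-2}\ge\ell_2^{-C}v_j$, while $\hat m_j^2\le n^{-c}v_j$. Both hold uniformly, with probability tending to one. Hence, for all parameters, $v_j\le\ell_2^C\hat v_j$ and $m_j^2\le2\hat m_j^2+\hat v_j$. Expanding the products gives $\sup\sigma/\hat\sigma=O_P(\ell_2^C)$. So the error in \eqref{one} is still $o_P(\ell^{(q-1)/2})$ after studentization.

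\emph{Step 4: the leading term.}
If $\theta$ is matched, then $x_je^t\le\bar a_j\le e^{-t}$ for $j\le q$. Uniformly on this range, $m_j^2/v_j\to0$ and, by \eqref{mom},
\[
Ef_j^2\sim\kappa_j\Gamma(1+\alpha_j)\Gamma(2-\alpha_j)a_j^{\alpha_j-2},\qquad j\le q .
\]
Since $q\ge2$, every $S$ with $|S|\le1$ omits some $j\le q$. Thus $\hat\sigma^2\sim\sigma^2\sim\prod_jEf_j^2$. At the matching observation, $\Phi_\theta=\sigma^{-1}\prod_jf_j+O(e^{-ct}H)$.

The function $a^{2-\alpha}/(z+a)^2$ is largest at $a=(2-\alpha)z/\alpha$, which is within the matching range. Its maximum is $\alpha^\alpha(2-\alpha)^{2-\alpha}z^{-\alpha}/4$. It follows that
\[
M_n^I=(1+o_P(1))\max_{i\le n}\sqrt{D(\boldsymbol Z_i)/n}+o_P(\ell^{(q-1)/2}),\qquad D(z)=\prod_{j\le q}\frac{\gamma_{\alpha_j}}{F_j(z_j)}\prod_{j>q}D_j(z_j).
\]
Observations that are not large may be included in the maximum, because $D\le CH^2$.

Under the original law the $F_j(Z_j)$, $j\le q$, are independent and uniform. The reciprocal of their product has tail asymptotic to $(\log y)^{q-1}/((q-1)!\,y)$. The factor $\prod_{j>q}D_j$ is integrable and at least $1$, so dominated convergence gives $P(D>y)\sim\gamma(\log y)^{q-1}/y$. Hence $nP(D>xn\ell^{q-1})\to\gamma/x$, which proves the theorem.
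\end{proof}

\begin{remark}
In Theorem \ref{frechet}, the Gaussian field with the plug-in covariance has expected supremum $O(\sqrt{\log\log n})$. This follows from \eqref{cover} for each coordinate and a net for the unit vector $(\hat c_S)_{|S|\ge2}$. Gaussian calibration of $M_n^I$ therefore rejects a true $H_0$ with probability tending to one.

All three types of limit occur among the null models simulated in \cite{BCM}. Gamma$(5,1)$ and binomial margins satisfy \eqref{M}. An exponential variable paired with a Poisson one falls under Theorem \ref{gumbel}. Total independence with two or three exponential margins falls under Theorem \ref{frechet}, with $\gamma_1=1/4$.
\end{remark}

\section{Power}\label{s4}

As observed in \cite{BCM}, $I_n$ with a fixed weight can tend to zero under dependence. Maximizing over $(a,b)$ removes this defect. Consider the bivariate test that rejects when $1-\widehat H_n(M_n)\le\eta$, for a fixed level $\eta\in(0,1)$.

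\begin{theorem}\label{power}
For $n\ge3$ and any sample with nonconstant coordinates, the test rejects whenever $M_n\ge C_\eta\sqrt{\log\log n}$, where $C_\eta$ depends only on $\eta$. For i.i.d.\ pairs, the tests based on $M_n^T$ and $M_n^I$ are consistent against every dependent $(X,Y)$.
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{power}]
The first claim follows from \eqref{crit} and Markov's inequality. Under dependence, $\psi-LG$ is bounded, continuous and not identically zero. Its integral against $e^{-as}t^b$ is a Laplace transform in $(s,-\log t)$, so it is nonzero for some $a,b>0$. In both cases, then, $\Cov(k(sX),k(\tau Y))\ne0$ for some $s>0$ and $\tau\in J$. The law of large numbers gives $\liminf M_n/\sqrt n>0$ a.s.
\end{proof}

\section{Conclusion}

The bivariate limit theorem of \cite{BCM} holds for all weights simultaneously, with a nearly optimal rate. When the counts are i.i.d.\ with more than two moments, the weight may be chosen to maximize the studentized statistic, and one calibration is valid for every law of the continuous variable. In higher dimensions, for nondegenerate blocks, condition \eqref{M} marks exactly where joint uniform convergence ends. We have not settled the boundary case $p=2$ of Theorem \ref{main}, nor found the limit law for $r>2$ with exactly one exponential-like component. The finite-sample accuracy of the approximations also remains to be studied.

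\end{document}
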